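# How far the history of the condition number improves residual estimates for regularized quadratic subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gould and Simoncini bound the gradient residual of the $k$-th Krylov approximation to a trust-region or regularization subproblem by charging every iteration the Chebyshev factor of the latest projected condition number $\kappa_k$. We ask whether iteration $j$ may instead be charged the factor of its own condition number $\kappa_j$. In exact arithmetic, and for any nondecreasing bounds $K_j\ge\max(2,\kappa_j)$, we show that it may, at the price of an explicit correction. The correction cannot be removed. When the $K_j$ follow a fixed, smooth, strictly increasing profile, it is $\exp((I+o(1))k^{1/3})$ in the worst case, where $I>0$ is an explicit integral involving the first zero of the Airy function. When the bounds grow like $4j^2/c^2$ with $c>2.404\ldots$, the worst case is essentially a power of $k$, and we identify the exponent from a zero of a Bessel function.

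## 1 Introduction

We are concerned with the worst-case accuracy of Krylov methods for the trust-region subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q(x):=g^Tx+\tfrac12x^THx\;\;\text{subject to}\;\;\|x\|\le\delta \tag{1.1}$$

and for the regularization subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; q^{\rm R}(x):=q(x)+\tfrac1p\sigma\|x\|^p. \tag{1.2}$$

Throughout, $g\ne0$, $H$ is symmetric, $\delta,\sigma>0$, $p>2$, norms are Euclidean and arithmetic is exact. We write $f$ for whichever objective is in use.

The GLTR and GLRT methods [10, 5] take $x_k$ to be the minimizer over $\mathcal K_k:=\mathrm{span}\{H^ig\}_{i=0}^{k-1}$. They monitor the residual $r_k:=g+(H+\mu_kI)x_k$, where $\mu_k$ is the associated multiplier. Let $T_k$ be the Lanczos tridiagonal matrix, with extreme eigenvalues $\theta_{1,k}$ and $\theta_{k,k}$, and let $\gamma_k$ be the next off-diagonal entry. Define

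$$\kappa_k:=\frac{\theta_{k,k}+\mu_k}{\theta_{1,k}+\mu_k}\quad\text{and}\quad \eta_k:=(\theta_{k,k}+\mu_k)\,\bigl|e_k^T(T_k+\mu_kI)^{-1}e_1\bigr|.$$

Gould and Simoncini [11, (3.15) & Thm.3.4] show that

$$\|r_k\|=\frac{\gamma_k\|g\|}{\theta_{k,k}+\mu_k}\,\eta_k\quad\text{and}\quad \eta_k\le2\kappa_k\,t(\kappa_k)^{k-1},\quad\text{where}\quad t(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.3}$$

The unusual feature of (1.3) is that its condition number evolves with the iteration. Nonetheless, the early iterations are all charged the latest rate, however well conditioned they were. It is tempting to replace $t(\kappa_k)^{k-1}$ by

$$\prod_{j=2}^kt(\kappa_j), \tag{1.4}$$

which may be exponentially smaller. Our aim is to find out how much of this improvement is available. Let $-\alpha=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$. We obtain three results, each for both subproblems.

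* Suppose that $2\le K_1\le\dots\le K_k$ and $\kappa_j\le K_j$, and let $\Phi=-\sum_{j=2}^k\log t(K_j)$ and $\Lambda=\log(2K_k)$. Then Theorem 3.3 implies that
$$\eta_k\le\kappa_k\exp\Bigl(-\Phi+\tfrac12\alpha\,\Phi^{1/3}\Lambda^{2/3}+7\,\Phi^{1/6}\Lambda^{5/6}+5\Bigr).$$
* If $K_j=K(j/k)$ for a fixed $K\in C^2[0,1]$ with $K(0)\ge2$ and $K'>0$, the largest possible $\eta_k$ is $\exp(-\Phi+(I+o(1))k^{1/3})$ for an explicit $I>0$ (Theorem 4.2). Thus (1.4) fails by more than any power of $k$, even for $\kappa_k\le3$.
* If $\kappa_j\le4j^2/c^2$ from some fixed, sufficiently large index onwards, and $c$ is the first positive zero of the Bessel function $J_\nu$ with $\nu>0$, the largest possible $\eta_k$ is $k^{1-\nu}$, up to an arbitrarily small change in the exponent (Theorem 4.3). Here (1.3) gives only $O(k^2)$.

The linear rates of Carmon and Duchi [3] and of Jia and Wang [12] use a single condition number, that of the full problem. The Chebyshev rate is known to be optimal when nothing else is given [3, 14]. The proof of (1.3) rests on the decay bound of Demko, Moss and Smith [7]. Closest to our question is the work of Frommer, Schimmel and Schweitzer [9], who refine that bound for tridiagonal matrices using spectral information on submatrices. Rates that accumulate over the iterations also occur, to leading order, for slowly varying recurrence coefficients [13] and in the theory of superlinear convergence [2]. We know of no earlier worst-case analysis under bounds on the whole sequence $\kappa_j$.

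Our use of exponentially weighted test vectors is in the spirit of Agmon's method [1]. A correction of order $k^{1/3}$ with an Airy constant has a precedent in time-inhomogeneous branching Brownian motion [16].

We translate the bounds on $\kappa_j$ into linear inequalities in §2, and combine these in §3 to bound both residuals and objective errors. The extremal examples are built in §4, and §5 sums up. Two calculations are deferred to appendices.

## 2 What the condition numbers say about the residuals

Let $m$ be the dimension at which the Krylov spaces stop growing. We use the following known facts [5, 10, 11]. For $k\le m$, the off-diagonals $\gamma_1,\dots,\gamma_{k-1}$ of $T_k$ are positive, $T_k+\mu_kI$ is positive definite, and the coordinates of $x_k$ in the Lanczos basis are $-\|g\|(T_k+\mu_kI)^{-1}e_1$. For (1.1) we have $\mu_k\ge0$ and $\mu_k(\delta-\|x_k\|)=0$, while for (1.2) we have $\mu_k=\sigma\|x_k\|^{p-2}$. Moreover $r_m=0$, and [4, 15]

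$$0\le\mu_1\le\dots\le\mu_m. \tag{2.1}$$

Expanding $q$ about $x_m$, and using complementarity or the convexity of $s\mapsto s^{p/2}$, gives

$$f(x)-f(x_m)\ge\tfrac12(x-x_m)^T(H+\mu_mI)(x-x_m) \tag{2.2}$$

for all feasible $x$, with equality if $\|x\|=\|x_m\|$.

Fix $k\le m$ and a shift $\mu\ge\mu_k$. Let $A$ be $T_k+\mu I$ with the signs of its off-diagonals reversed. This is a similarity by a diagonal matrix of signs, so it affects neither eigenvalues nor the moduli of entries of the inverse. By (2.1), the leading $j$ by $j$ block $A_j$ of $A$ has condition number at most $\kappa_j$.

Let $d_1=A_{11}$ and $d_{i+1}=A_{i+1,i+1}-\gamma_i^2/d_i$ be the pivots of $A$, all of which are positive, and define

$$\omega_1=1,\qquad\omega_{i+1}=\frac{\gamma_i}{d_i}\,\omega_i,\qquad R_i=\omega_i^2,\qquad M_j=\Bigl(\sum_{i=1}^j\frac1{R_i}\Bigr)^{-1}.$$

Then $A_j=L_jD_jL_j^T$, where $D_j=\mathrm{diag}(d_1,\dots,d_j)$ and $L_j$ is unit lower bidiagonal with subdiagonal entries $-\omega_{i+1}/\omega_i$. Note that $1=M_1\ge M_2\ge\dots\ge M_k$. The numbers $\omega_j$ and $\sqrt{M_j}$ are the conjugate-gradient and minimum-residual norms for $Ay=e_1$ after $j-1$ steps [6].

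Our first lemma eliminates the pivots. It uses the sign symmetry familiar from the work of Forsythe and Straus [8].

**Lemma 2.1.** Let $j\le k$ and $K\ge\kappa_j$. Then, for $S_0=0$ and all real $S_1,\dots,S_j$,

$$\sum_{i=1}^jR_i(S_i+S_{i-1})^2\le K\sum_{i=1}^jR_i(S_i-S_{i-1})^2. \tag{2.3}$$

**Proof.** Let $v_i=\omega_iS_i$ and $z=L_jv$, so that $z_i=\omega_i(S_i-S_{i-1})$. Then
$$z^TA_j^{-1}z=v^TD_j^{-1}v=\sum_{i=1}^jR_iS_i^2/d_i.$$
Replacing $S_i$ by $(-1)^iS_i$ leaves this sum unchanged, and replaces $z$ by a vector $\tilde z$ with $|\tilde z_i|=\omega_i|S_i+S_{i-1}|$. Hence $\|\tilde z\|^2/\lambda_{\max}(A_j)\le\|z\|^2/\lambda_{\min}(A_j)$. □

**Lemma 2.2.** The distance from $e_1$ to the span of the first $k-1$ columns of $A$ is $\sqrt{M_k}$. If $\mu=\mu_k$, then $\eta_k\le\kappa_k\sqrt{M_k}$.

**Proof.** Let $u=(1/\omega_1,\dots,1/\omega_k)^T$, so that $u_1=1$ and $\|u\|=M_k^{-1/2}$. Since $L_k^Tu=e_k/\omega_k$, we have $Au=(d_k/\omega_k)e_k$. Thus $u$ is orthogonal to the first $k-1$ columns of $A$, and the distance is $u_1/\|u\|$. Furthermore $A^{-1}e_k=(\omega_k/d_k)u$, and so

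$$e_1^TA^{-1}e_k=\frac{\omega_k}{d_k}=\sqrt{M_k}\,\|A^{-1}e_k\|\le\frac{\sqrt{M_k}}{\lambda_{\min}(A)}. \tag{2.4}$$

Multiplying by $\lambda_{\max}(A)$ gives the second claim. □

## 3 Error bounds

In this section we suppose that

$$2\le K_1\le\dots\le K_k\quad\text{and}\quad\kappa_j\le K_j\;\text{ for }j=1,\dots,k. \tag{3.1}$$

One may always choose $K_j=\max(2,\kappa_1,\dots,\kappa_j)$. Let $\phi_j:=-\log t(K_j)$. These numbers are nonincreasing, and

$$\cosh\phi_j=\frac{K_j+1}{K_j-1},\qquad\sinh\phi_j=\frac{2\sqrt{K_j}}{K_j-1},\qquad0<\phi_j\le2\tanh\phi_j<2.$$

Inequality (2.3) with $K=K_j$ may be written as

$$\sum_{i=1}^jR_i\bigl[S_i^2+S_{i-1}^2-2\cosh\phi_j\,S_iS_{i-1}\bigr]\ge0. \tag{3.2}$$

For $1\le a<b\le k$, define

$$\Phi(a,b)=\sum_{i=a+1}^b\phi_i,\qquad N(a,b)=\sum_{i=a+1}^b\tanh\phi_i,\qquad U(a,b)=\log\frac{\sinh\phi_{a+1}}{\sinh\phi_b}.$$

We omit the arguments when they are clear.

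### 3.1 Bounds on the decrease of the minimum residual

The bracket in (3.2) vanishes if $S_i=e^{\phi_j}S_{i-1}$, which accounts for the Chebyshev rate. To use many values of $j$ at once, we multiply a growing sequence by a sliding window and average the resulting inequalities. A wide window involves later, and so weaker, bounds $K_j$. A narrow one overlaps poorly with its translate.

The window we use is $W(x)=\mathrm{Ai}(x-\alpha)/\mathrm{Ai}'(-\alpha)$ for $x\ge0$, and $W(x)=0$ for $x<0$. It is continuous and nonnegative, and the standard Airy integrals [17, §9.11] give

$$\int W^2=1,\qquad\int (W')^2=\frac\alpha3,\qquad\int xW^2=\frac{2\alpha}3. \tag{3.3}$$

Let $c_0:=\frac{2\alpha}3\sqrt{\alpha/6}=0.973\ldots$.

**Lemma 3.1.** Suppose that (3.1) holds, $1\le a<b\le k$ and $0<\varepsilon\le\frac14$. Then

$$\tfrac12\log\frac{M_a}{M_b}\ge\Phi-\varepsilon N-\frac{c_0\,Ue^U}{(1-\varepsilon)\sqrt{\varepsilon(1-2\varepsilon)}}-(e^U+2). \tag{3.4}$$

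**Proof.** Let $\tau=\tanh\phi_b$ and $\ell=\lceil1/\phi_b\rceil$. The functions $\phi/\sinh\phi$ and $\tanh\phi/\sinh\phi$ are decreasing, and $U=\int_{\phi_b}^{\phi_{a+1}}\coth\phi\,d\phi$. Therefore

$$\ell\phi_{a+1}\le e^U+2\quad\text{and}\quad\phi_{a+1}-\phi_b\le U\tanh\phi_{a+1}\le Ue^U\tau. \tag{3.5}$$

If $b-a\le\ell$, then $\Phi\le e^U+2$, and (3.4) follows from $M_b\le M_a$. So suppose that $b':=b-\ell>a$.

*The windows.* Define $w>0$ by $\alpha/(6w^2)=\varepsilon(1-2\varepsilon)\tau^2$, and let $\chi_i(s)=w^{-1/2}W((s-i)/w)$. Each $\chi_i$ has unit norm in $L^2(\mathbb R)$ and vanishes for $s\le i$. By (3.3), the overlap $\Omega:=\int\chi_0\chi_{-1}$ satisfies

$$\Omega=1-\tfrac12\int(\chi_0-\chi_{-1})^2\ge1-\tfrac12\int(\chi_0')^2=1-\varepsilon(1-2\varepsilon)\tau^2\ge1-\varepsilon.$$

Consequently

$$-\log\Omega\le\frac{1-\Omega}\Omega\le\varepsilon(1-\varepsilon)\tau^2. \tag{3.6}$$

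Let $X>0$ be a random variable with density $\chi_0\chi_{-1}/\Omega$. Since $\chi_0\chi_{-1}\le\frac12(\chi_0^2+\chi_{-1}^2)$, it follows from (3.3) that

$$\mathbb EX\le\frac{2\alpha w}{3(1-\varepsilon)}. \tag{3.7}$$

*The growth rates.* For $s>a$, let $j(s)=\lfloor s\rfloor$ if $s<b'$, and $j(s)=b$ otherwise. For $a<i\le b'$, define
$$\bar\phi_i=\mathbb E\,\phi_{j(i+X)}\ge\phi_b\quad\text{and}\quad h_i=\bar\phi_i-\varepsilon\tau>0.$$
Then
$$\log\cosh\bar\phi_i-\log\cosh h_i\ge\varepsilon\tau\tanh(\phi_b-\varepsilon\tau)\ge\varepsilon(1-\varepsilon)\tau^2.$$
Together with (3.6) and Jensen's inequality, this shows that

$$\cosh h_i\le\Omega\cosh\bar\phi_i\le\int_a^\infty\cosh\phi_{j(s)}\,\chi_i(s)\chi_{i-1}(s)\,ds. \tag{3.8}$$

*The test vectors.* Let $G_a=1$ and $G_i=e^{h_i}G_{i-1}$ for $a<i\le b'$. For $s>a$, set

$$S_i(s)=\begin{cases}\chi_a(s)\,M_a\sum_{l=1}^i1/R_l&\text{if }0\le i\le a,\\ G_i\,\chi_i(s)&\text{if }a\le i\le b',\\ G_{b'}\,\chi_{b'}(s)&\text{if }b'\le i\le b.\end{cases}$$

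Let $Q_i(s)$ be the bracket in (3.2) for this vector and $j=j(s)$. If $j(s)<i\le b$, then $S_i(s)=0$, and so $Q_i(s)\ge0$. Hence (3.2) implies that

$$\sum_{i=1}^bR_i\int_a^\infty Q_i(s)\,ds\ge0. \tag{3.9}$$

There are three kinds of term in (3.9).

* For $i\le a$, we have $Q_i\le(S_i-S_{i-1})^2=\chi_a^2M_a^2/R_i^2$. These terms sum to at most $M_a$.
* For $a<i\le b'$, we have
$$\int Q_i=2G_iG_{i-1}\Bigl(\cosh h_i-\int\cosh\phi_{j(s)}\,\chi_i\chi_{i-1}\Bigr),$$
which is nonpositive by (3.8).
* For $i>b'$, only $s>b'$ contributes, and there $j(s)=b$. Thus $\int Q_i=-2(\cosh\phi_b-1)G_{b'}^2\le-\phi_b^2G_{b'}^2$.

It follows that $\phi_b^2G_{b'}^2\sum_{i=b'+1}^bR_i\le M_a$. The Cauchy–Schwarz inequality gives $\ell^2M_b\le\sum_{i=b'+1}^bR_i$, and $\ell\phi_b\ge1$. Therefore

$$\tfrac12\log(M_a/M_b)\ge\log G_{b'}=\sum_{i=a+1}^{b'}h_i. \tag{3.10}$$

*Summing the rates.* The sequence $\phi_{j(i)}$, for integer $i>a$, is nonincreasing and lies in $[\phi_b,\phi_{a+1}]$. Its sum over $a<i\le b'$ is $\Phi-\sum_{i=b'}^{b-1}\phi_i\ge\Phi-\ell\phi_{a+1}$. Each unit shift of the index lowers this sum by at most $\phi_{a+1}-\phi_b$. Since $j(i+X)=j(i+\lfloor X\rfloor)$ and $\tau\le\tanh\phi_i$, we deduce that

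$$\sum_{i=a+1}^{b'}h_i\ge\Phi-\ell\phi_{a+1}-(\phi_{a+1}-\phi_b)\,\mathbb EX-\varepsilon N.$$

Now (3.4) follows from (3.5), (3.7), (3.10) and the definition of $w$. □

Lemma 3.1 is efficient when $U$ is small, and we obtain the general case by subdivision.

**Lemma 3.2.** Suppose that (3.1) holds and $1\le a<b\le k$. Then

$$\tfrac12\log\frac{M_a}{M_b}\ge\Phi-\alpha\bigl(\tfrac12NU^2\bigr)^{1/3}-12N^{1/6}U^{5/6}-5. \tag{3.11}$$

**Proof.** Let $0<\varepsilon\le\frac14$ and $\zeta=\varepsilon^{1/4}$. Split $a+1,\dots,b$ into consecutive groups, making each as long as possible subject to $\log\sinh\phi_i$ varying by at most $\zeta$ within it. There are at most $1+U/\zeta$ groups, and their variations sum to at most $U$.

On $0\le\zeta\le2^{-1/2}$ we have $e^\zeta+2\le5$ and
$$\frac{e^\zeta}{(1-\zeta^4)\sqrt{1-2\zeta^4}}\le1+5\zeta,$$
because the left-hand side is convex and the inequality holds at both ends. Summing (3.4) over the groups, and using $c_0<1$, gives

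$$\tfrac12\log(M_a/M_b)\ge\Phi-\varepsilon N-c_0\varepsilon^{-1/2}U-10\,\varepsilon^{-1/4}U-5.$$

If $U=0$, let $\varepsilon\to0$. If $0<4c_0U\le N$, choose $\varepsilon=(c_0U/2N)^{2/3}\le\frac14$. Then
$$\varepsilon N+c_0\varepsilon^{-1/2}U=3\varepsilon N=\alpha\bigl(\tfrac12NU^2\bigr)^{1/3}\quad\text{and}\quad10\,\varepsilon^{-1/4}U\le12N^{1/6}U^{5/6}.$$
Finally, if $N<4c_0U$, then $\Phi\le2N\le12N^{1/6}U^{5/6}$, and (3.11) holds as $M_b\le M_a$. □

### 3.2 Bounds on the residuals and objective errors

We may now state our main upper bound.

**Theorem 3.3.** Suppose that $2\le k\le m$ and that (3.1) holds. Let $\Phi$, $N$ and $U$ be evaluated at $(a,b)=(1,k)$, and define

$$B_k:=\exp\Bigl(-\Phi+\alpha\bigl(\tfrac12NU^2\bigr)^{1/3}+12N^{1/6}U^{5/6}+5\Bigr).$$

Then, for either subproblem, $\eta_k\le\kappa_kB_k$. Hence

$$\|r_k\|\le\|g\|\left(\frac{\gamma_k\kappa_k}{\theta_{k,k}+\mu_k}\right)B_k.$$

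**Proof.** Take $\mu=\mu_k$. Since $M_1=1$, Lemma 3.2 gives $\sqrt{M_k}\le B_k$. Now apply Lemma 2.2 and (1.3). □

The form quoted in §1 follows because $N\le\Phi$ and $U\le\frac12\log(2K_k)$.

**Corollary 3.4.** Under the same assumptions,

$$f(x_k)-f(x_m)\le\frac{2\kappa_m\|g\|^2}{\theta_{1,m}+\mu_m}\,B_k^2.$$

**Proof.** Take $\mu=\mu_m$. By Lemmas 2.2 and 3.2, there is a $z\in\mathcal K_{k-1}$ with $\|g+(H+\mu_mI)z\|\le\|g\|B_k$. As $z-x_m$ lies in the invariant subspace $\mathcal K_m$, we have
$$\|z-x_m\|\le\|g\|B_k/(\theta_{1,m}+\mu_m).$$
Let $z'$ be a point of $\mathcal K_k$ of norm $\|x_m\|$ that is closest to $z$. Then $z'$ is feasible, and $\|z'-z\|=\bigl|\|z\|-\|x_m\|\bigr|\le\|z-x_m\|$. Since (2.2) holds with equality at $z'$,
$$f(x_k)-f(x_m)\le f(z')-f(x_m)\le2(\theta_{m,m}+\mu_m)\|z-x_m\|^2,$$
and the result follows. □

### 3.3 Comments

If the $K_j$ are all equal to $\kappa_k\ge2$, then $U=0$ and we recover (1.3), with $e^5$ in place of 2. The gain arises when the $K_j$ grow. For instance, if $K_j=2j^s$ with $0<s<2$, then $\Phi\sim\frac2{2-s}k\phi_k$ and the correction is $o(\Phi)$. The exponent obtained from (1.3) with the bound $K_k$ is thus multiplied by $2/(2-s)$.

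The argument used only that $A$ is a positive-definite tridiagonal matrix whose leading blocks have condition numbers at most $K_j$. It therefore shows that the corner entry of the inverse of any such matrix is at most $B_k/\lambda_{\min}(A)$ in modulus. It also bounds the relative minimum residual for positive-definite linear systems by $B_k$.

## 4 Examples

### 4.1 Slowly growing condition numbers

Let

$$K\in C^2[0,1],\qquad K(0)\ge2,\qquad K'>0\text{ on }[0,1],\qquad K_j=K(j/k). \tag{4.1}$$

Define $\phi(x)=-\log t(K(x))$ and

$$\varrho(x)=\frac{K(x)-1}{K(x)+1}=\frac1{\cosh\phi(x)},\qquad\psi=(\varrho/2)^{1/3}(\varrho')^{2/3}.$$

Fix $0<\hat\alpha<\alpha$, and let

$$\gamma(x)=\tfrac12\bigl(\varrho(x)+\hat\alpha\,k^{-2/3}\psi(x)\bigr). \tag{4.2}$$

For large $k$, this function is increasing, and $\frac13\le2\gamma(x)\le\bar\varrho$ for some $\bar\varrho<1$ that is independent of $k$.

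Our example has $n=k+1$, $g=e_1$, and $\delta=1$ or $\sigma=1$. Its Hessian is tridiagonal, with zero diagonal and with off-diagonals

$$\gamma_1=1/k\quad\text{and}\quad\gamma_i=\gamma(i/k)\;\text{ for }i=2,\dots,k. \tag{4.3}$$

Thus $H$ is indefinite, $\|H\|\le\bar\varrho$, $m=k+1$, and $T_j$ is the leading $j$ by $j$ block of $H$.

The point of (4.2) is that the extreme Ritz values lag behind the off-diagonals. The latter may therefore exceed $\frac12\varrho$ without violating the bounds on $\kappa_j$.

**Lemma 4.1.** For all sufficiently large $k$, the example satisfies $\|T_j\|\le\varrho(j/k)$ for $j=1,\dots,k$.

The proof is in Appendix A.

**Theorem 4.2.** Suppose that (4.1) holds, and let

$$I:=\frac{\alpha}{2^{1/3}}\int_0^1(\coth\phi)^{1/3}\,|\phi'|^{2/3}\,dx.$$

For either subproblem, with $p$ fixed, let $\eta_k^*$ be the supremum of $\eta_k$ over all problems with $m\ge k$ and $\kappa_j\le K_j$ for $j\le k$. Then, as $k\to\infty$,

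$$\log\eta_k^*=-\sum_{j=2}^k\phi_j+(I+o(1))\,k^{1/3}. \tag{4.4}$$

The lower bound is achieved by problems with indefinite $H$, $\|H\|<1$, $\|g\|=1$, $\delta=1$ or $\sigma=1$, positive multipliers and bounded $\kappa_m$. For these problems, $\log\|r_k\|$ and $\frac12\log(f(x_k)-f(x_m))$ are also at least $-\sum_{j=2}^k\phi_j+(I-o(1))k^{1/3}$.

**Proof.** *Upper bound.* Divide $[0,1]$ into a fixed number of equal intervals $E$, and apply Lemma 3.2 to the corresponding ranges of indices. On each range,
$$N/k\to\int_E\tanh\phi\quad\text{and}\quad U\to\int_E|\phi'|\coth\phi.$$
Summing (3.11), and using $\eta_k\le K(1)\sqrt{M_k}$, we find that

$$\limsup_{k\to\infty}\frac{\log\eta_k^*+\sum_{j=2}^k\phi_j}{k^{1/3}}\le\frac\alpha{2^{1/3}}\sum_E\Bigl(\int_E\tanh\phi\Bigr)^{1/3}\Bigl(\int_E|\phi'|\coth\phi\Bigr)^{2/3}.$$

The right-hand side tends to $I$ as the intervals shrink.

*The multipliers in the example.* For $j\le k+1$, let $y(\mu)=(T_j+\mu I)^{-1}e_1$. Its norm is strictly decreasing for $\mu>-\theta_{1,j}$, and
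$$\|y(1)\|\ge e_1^T(T_j+I)^{-1}e_1\ge\frac1{e_1^T(T_j+I)e_1}=1.$$
If $\mu_j<1$, we would have $\|x_j\|>1$. This contradicts $\|x_j\|\le1$ for (1.1), and $\|x_j\|^{p-2}=\mu_j$ for (1.2). Hence $\mu_j\ge1$, and then $\|x_j\|\ge1$ in both cases.

Next, $e_1^TT_je_1=0$ and $e_1^TT_j^2e_1\le k^{-2}$. Taylor's theorem for $\lambda\mapsto(\lambda+\mu)^{-2}$ on $[-\bar\varrho,\bar\varrho]$ therefore gives $\|y(\mu)\|^2=\mu^{-2}+O(k^{-2})$, uniformly for $\mu\ge1$. It follows that

$$1\le\mu_j\le1+O(k^{-2})\quad\text{for }j=1,\dots,k+1. \tag{4.5}$$

In particular $\kappa_m$ is bounded. By Lemma 4.1, for $j\le k$,
$$\kappa_j\le\frac{1+\varrho(j/k)}{1-\varrho(j/k)}=K_j,$$
so the example is admissible.

*The pivots in the example.* Let $\mu$ be any shift in the range (4.5), and let $d_i$ be the pivots of $H+\mu I$. For $2\le i\le k$, define $h_i>0$ by $2\gamma_i\cosh h_i=\mu$, and let
$$d_i^*=\gamma_ie^{h_i}=\tfrac12\Bigl(\mu+\sqrt{\mu^2-4\gamma_i^2}\Bigr).$$
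The $h_i$ are bounded away from zero. The $d_i^*$ are decreasing, lie in $[\frac12,\mu]$, and satisfy $d_i^*=\mu-\gamma_i^2/d_i^*$.

Since $\gamma_1\le\gamma_2$, we have $d_2\ge d_2^*$. If $d_i\ge d_i^*$, then

$$0\le d_{i+1}-d_i^*=\frac{\gamma_i^2}{d_id_i^*}(d_i-d_i^*)\le e^{-2h_i}(d_i-d_i^*).$$

By induction $d_i\ge d_i^*$ for $2\le i\le k$, and
$$d_{i+1}-d_{i+1}^*\le e^{-2h_i}(d_i-d_i^*)+(d_i^*-d_{i+1}^*).$$
Summing shows that $\sum_i(d_i-d_i^*)=O(1)$, and so $\prod_i d_i/d_i^*=O(1)$. Thus

$$\log\prod_{i=1}^k\frac{\gamma_i}{d_i}=-\sum_{i=2}^kh_i-\log k+O(1). \tag{4.6}$$

Now $\varrho'=\varrho^2|\phi'|\sinh\phi$. Expanding $\cosh h_i=\mu/(\varrho+\hat\alpha k^{-2/3}\psi)$, with all functions evaluated at $i/k$, gives

$$h_i=\phi_i-\frac{\hat\alpha k^{-2/3}\psi}{\varrho^2\sinh\phi}+O(k^{-4/3})=\phi_i-\hat\alpha k^{-2/3}\bigl(\tfrac12\coth\phi\bigr)^{1/3}|\phi'|^{2/3}+O(k^{-4/3}).$$

Hence (4.6) equals

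$$-\sum_{i=2}^k\phi_i+(\hat\alpha/\alpha)\,Ik^{1/3}+O(\log k). \tag{4.7}$$

*Conclusion.* When $\mu=\mu_k$, the product in (4.6) is $\|r_k\|$, by (1.3) and (2.4). This differs from $\eta_k$ by a factor that is bounded above and below.

When $\mu=\mu_m$, the product divided by $d_{k+1}\le\mu_m$ is the modulus of the last component of $x_m$. The last component of $x_k$ is zero, and $H+\mu_mI\succeq(1-\bar\varrho)I$. So (2.2) shows that $\frac12\log(f(x_k)-f(x_m))$ is also bounded below by (4.7).

Letting $\hat\alpha$ tend to $\alpha$ sufficiently slowly as $k\to\infty$ completes the proof. □

Two consequences are immediate. First, take $K(x)=2+x$, and recall that $t$ is increasing. We obtain problems with $\kappa_k\le3$ for which $\eta_k$ and $\|r_k\|/\|g\|$ exceed the product (1.4) by a factor $\exp((I-o(1))k^{1/3})$.

Second, given any end values $2\le K(0)<K(1)$, choose the profile for which $-\phi'$ is a constant multiple of $\tanh^2\phi$. Then $|\phi'|\coth\phi$ is proportional to $\tanh\phi$, and so $Ik^{1/3}\sim\alpha(\frac12NU^2)^{1/3}$. Hence the coefficient $\alpha$ in Theorem 3.3 and Corollary 3.4 cannot be reduced.

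### 4.2 Quadratically growing condition numbers

If $K_j=4j^2/c^2$, then $\phi_j\sim c/j$. The estimate (1.3) is then of order $k^2$, while the product (1.4) would suggest $k^{2-c}$. In Theorem 3.3, $\Phi$, $N$ and $U$ are now all of order $\log k$, so that none of the correction terms is negligible. A different test vector gives the exact exponent.

Let $\beta_\nu$ be the first positive zero of $J_\nu$. It is a continuous, increasing function of $\nu\ge0$.

**Theorem 4.3.** Let $\nu\ge0$, and consider, for either subproblem, the condition

$$\kappa_j\le4j^2/c^2\quad\text{for }j_0\le j\le k. \tag{4.8}$$

(i) If $c>\beta_\nu$, then for each $j_0$ there is a constant $C=C(\nu,c,j_0)$ such that $\eta_k\le Ck^{1-\nu}$ whenever $j_0\le k\le m$ and (4.8) holds.

(ii) If $0<c<\beta_\nu$, there are $j_0$ and $C'>0$ such that, for every large $k$, some problem with $\|g\|=1$ satisfies (4.8) and $\min(\eta_k,\|r_k\|)\ge C'k^{1-\nu}$.

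**Proof.** Part (i) is proved in Appendix B.

For (ii), let $P_i$ be the orthonormal polynomials for the measure $(\nu+1)\lambda^\nu d\lambda$ on $[0,1]$. The following facts about these Jacobi polynomials are classical [18, Ch.IV & Thm.8.1.2].

* The zeros of $P_i$ lie in $(0,1)$, and the smallest is asymptotic to $\beta_\nu^2/(4i^2)$.
* $P_i(0)^2=\frac{2i+\nu+1}{\nu+1}\binom{i+\nu}{i}^2$, which is of order $i^{2\nu+1}$.
* The off-diagonal recurrence coefficients $\hat\gamma_i$ tend to $\frac14$.

Let $T=T_{k-1}$ be the associated Jacobi matrix of order $k-1$, and let $z=T^{-1}e_{k-1}$. The three-term recurrence gives
$$|z_i|=\frac{|P_{i-1}(0)|}{\hat\gamma_{k-1}|P_{k-1}(0)|}.$$
Hence $|z_1|$ is of order $k^{-\nu-1/2}$, while $z_{k-1}=O(1)$ and $\|z\|^2=O(k)$.

Choose $c<c'<\beta_\nu$, and let $\lambda=c'^2/(4k^2)$. There is a fixed $\varepsilon>0$ such that $T-\lambda I\succeq\varepsilon T$ for all large $k$. Form $T_k$ by bordering $T$ with the off-diagonal entry $k^{-1/2}$ and the diagonal entry
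$$\lambda+k^{-1}e_{k-1}^T(T-\lambda I)^{-1}e_{k-1}=O(1/k).$$
The Schur complement of $T-\lambda I$ in $T_k-\lambda I$ is zero, so $\theta_{1,k}=\lambda$. Also $T_{11}\le\theta_{k,k}\le1+O(k^{-1/2})$. Thus, for suitable $j_0$ and large $k$, the condition number of $T_j$ is at most $4j^2/c^2$ for $j_0\le j\le k$.

The last pivot of $T_k$ is

$$d_k=\lambda+\lambda k^{-1}e_{k-1}^TT^{-1}(T-\lambda I)^{-1}e_{k-1}\le\lambda\Bigl(1+\frac{\|z\|^2}{\varepsilon k}\Bigr)=O(k^{-2}).$$

Therefore $|e_k^TT_k^{-1}e_1|=k^{-1/2}|z_1|/d_k$ is at least a positive constant times $k^{1-\nu}$.

Finally, obtain $H$ by bordering $T_k$ with $\gamma_k=1$ and any diagonal entry, and let $g=e_1$. For (1.1), a large radius gives $\mu_j=0$ for all $j\le k$. For (1.2), we have $0\le\mu_j\le\sigma\|T_j^{-1}e_1\|^{p-2}$. A positive shift can only reduce a condition number, and so the result follows by continuity for small $\sigma$. □

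In particular, (4.8) forces $\eta_k\to0$ when $c>\beta_1=3.83\ldots$. When $c<\beta_1$ and $j_0$ is large enough, it allows $\eta_k\to\infty$.

If $c=\beta_\nu$ is large, the expansion of Bessel zeros [17, §10.21] gives
$$1-\nu=2-c+2^{-1/3}\alpha\,c^{1/3}+O(1).$$
This agrees with the two leading terms in Theorem 3.3, since $\Phi\sim N\sim c\log k$ and $U\sim\log k$.

## 5 Conclusions

The Chebyshev factors of the earlier iterations may be used in the residual estimate of Gould and Simoncini, and the gain can be exponential. Their product alone is not a valid bound. We have determined the leading term of the necessary correction for smooth increasing profiles, and the exact exponent under quadratic growth with $c>\beta_0$.

Some limitations remain. The lower-order constants in Theorem 3.3 have not been optimized, and for modest $k$ the estimate (1.3) may be the smaller. We do not claim that the theorem is sharp for every individual sequence $K_j$. The example for Theorem 4.3(ii), unlike that for Theorem 4.2, has an inactive constraint or a small weight. Finally, our bounds see only the extreme Ritz values, and so do not describe superlinear convergence.

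## Appendix A

We prove Lemma 4.1. Since $T_j$ is symmetric and entrywise nonnegative, it suffices to find a positive vector $v$ with $T_jv\le\varrho(j/k)v$ componentwise.

Fix $\hat\alpha<\tilde\alpha<\alpha$, and let
$$Y(\xi)=\mathrm{Ai}(\xi-\tilde\alpha)+\vartheta\,\mathrm{Bi}(\xi-\tilde\alpha).$$
We have $\mathrm{Ai}>0$ on $[-\tilde\alpha,\infty)$, $\mathrm{Bi}>0$ on $[0,\infty)$, and $\mathrm{Ai}'(0)<0$. So, for small $\vartheta>0$, $Y$ is positive on $[0,\infty)$ and $Y'(\tilde\alpha)<0$. As $Y'\to\infty$, there is an $L>\tilde\alpha$ with $Y'(L)=0$.

Redefine $Y$ to equal $Y(L)$ beyond $L$. Then $Y$ lies between two positive constants, $Y'$ is Lipschitz, and

$$Y''(\xi)\le(\xi-\tilde\alpha)Y(\xi)\quad\text{for almost all }\xi\ge0. \tag{A.1}$$

Fix $j\le k$, and let $x=j/k$,

$$w=\Bigl(\frac{k\varrho(x)}{2\varrho'(x)}\Bigr)^{1/3}\quad\text{and}\quad\Delta=k^{-2/3}\psi(x)=\frac{\varrho(x)}{2w^2}=\frac{\varrho'(x)w}k.$$

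Here $w$ is of order $k^{1/3}$ and $\Delta$ is of order $k^{-2/3}$. These and all later estimates are uniform in $j$.

For $0\le i\le j+1$, let $v_i=Y(\xi_i)$, where $\xi_i=(j+1-i)/w$. Since $\gamma_1\le\gamma(1/k)$ and $\gamma$ is increasing, it is enough to show that

$$\gamma(i/k)\,(v_{i-1}+v_{i+1})\le\varrho(x)\,v_i\quad\text{for }1\le i\le j. \tag{A.2}$$

Suppose first that $\xi_i\le L+1$. Taylor's theorem and (4.2) give
$$2\gamma(i/k)=\varrho(x)-(\xi_i-\hat\alpha)\Delta+O(1/k).$$
Writing the second difference of $v$ as an integral of $Y''$, and using (A.1), gives
$$v_{i-1}+v_{i+1}\le\bigl(2+(\xi_i-\tilde\alpha)w^{-2}\bigr)v_i+O(1/k).$$
The left-hand side of (A.2) is therefore at most
$$\bigl(\varrho(x)-(\tilde\alpha-\hat\alpha)\Delta\bigr)v_i+O(1/k),$$
and (A.2) holds for large $k$.

Suppose instead that $\xi_i>L+1$. For large $k$ we have $w\ge1$, so $v_{i-1}=v_i=v_{i+1}$ and $i/k\le x-Lw/k$. Hence
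$$2\gamma(i/k)\le2\gamma(x-Lw/k)=\varrho(x)-(L-\hat\alpha)\Delta+O(1/k)\le\varrho(x)$$
for large $k$, and (A.2) holds again. □

## Appendix B

We prove Theorem 4.3(i). Take $\mu=\mu_k$ in §2, write $\beta=\beta_\nu$, and let $C$ denote constants that depend only on $\nu$, $c$ and $j_0$.

Let $F(x)=x^{\nu+1}J_{\nu+1}(\beta x)$ on $[0,1]$. The Bessel recurrences give

$$F'(x)=\beta x^{\nu+1}J_\nu(\beta x)\ge0,\qquad F'(1)=0,\qquad(x^{-2\nu-1}F')'=-\beta^2x^{-2\nu-1}F.$$

Moreover $F(0)=0$, $F>0$ on $(0,1]$, and $|F^{(l)}(x)|\le Cx^{2\nu+2-l}$ for $l=0,1,2$. Integration by parts shows that, for $0<y\le1$,
$$\int_y^1x^{-2\nu-1}(F'^2-\beta^2F^2)\,dx=-y^{-2\nu-1}F(y)F'(y)\le0.$$
Since $c>\beta$ and $F$ is bounded away from zero on $[\frac12,1]$, there is a $c_1>0$ such that

$$\int_y^1x^{-2\nu-1}(F'^2-c^2F^2)\,dx\le-c_1(1-y)\quad\text{for }0<y\le1. \tag{B.1}$$

Let $i_0\ge j_0$ be an integer to be chosen below. If $k<4i_0$, then $\eta_k\le\kappa_k\le C$ and there is nothing to prove, so suppose that $k\ge4i_0$.

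For $i_0\le s\le k$, apply Lemma 2.1 with $j=\lfloor s\rfloor$, $K=4s^2/c^2$ and $S_i=F(i/s)$. Multiply by $s^{2\nu+1}/K$ and integrate over $s$. This gives $\sum_{i=1}^kR_i\Gamma_i\ge0$, where

$$\Gamma_i=\int_{\max(i,i_0)}^ks^{2\nu+1}\Bigl[(S_i-S_{i-1})^2-\frac{c^2}{4s^2}(S_i+S_{i-1})^2\Bigr]ds.$$

For $i\ge i_0$, substitute $x=i/s$, so that $S_i=F(x)$ and $S_{i-1}=F(x-x/i)$. The bounds on the derivatives of $F$ yield
$$s^2(S_i-S_{i-1})^2=F'(x)^2+O(x^{4\nu+2}/i)\quad\text{and}\quad\tfrac14(S_i+S_{i-1})^2=F(x)^2+O(x^{4\nu+4}/i).$$
Hence, by (B.1),

$$\Gamma_i\le i^{2\nu}\int_{i/k}^1\Bigl[x^{-2\nu-1}(F'^2-c^2F^2)+\frac Ci\Bigr]dx\le-i^{2\nu}\Bigl(c_1-\frac Ci\Bigr)\Bigl(1-\frac ik\Bigr).$$

The constant here does not depend on $i_0$, and we choose $i_0$ so that $C/i_0\le c_1/2$. Then $\Gamma_i\le0$ for $i_0\le i\le k$, and $\Gamma_i\le-k^{2\nu}/C$ for $k/4\le i\le k/2$.

For $i<i_0$, we have
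$$\Gamma_i\le\int_{i_0}^\infty s^{2\nu+1}F(i/s)^2\,ds\le C.$$
Also $\gamma_i\le\lambda_{\max}(A_{i_0})$ and $d_i\ge\lambda_{\min}(A_{i_0})$. So $\omega_{i+1}/\omega_i\le\kappa_{i_0}\le4i_0^2/c^2$, and hence $R_i\le C$.

It follows that $\sum_{k/4\le i\le k/2}R_i\le Ck^{-2\nu}$. The number of terms in this sum is of order $k$, so the Cauchy–Schwarz inequality gives $M_k\le Ck^{-2\nu-2}$. By Lemma 2.2 and (4.8),
$$\eta_k\le\kappa_k\sqrt{M_k}\le Ck^{1-\nu}.\qquad\square$$
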